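# The Hardest Geometry for Manifold-Regularized PAC-Bayes Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC-Bayes prior can reward smoothness over the unknown data distribution, provided that smoothness can be certified from a sample. We ask which geometry makes this hardest, and show that among geometries with neighbourhoods of a given mass it is a union of equal clusters. This yields a Seeger-type bound for normalized graph Laplacian smoothness, with an optimal exponent that does not deteriorate as the bandwidth shrinks. When neighbourhoods are unrestricted the comparison holds in convex order, at every sample size. We apply the results to the manifold-regularized Gibbs classifier.

## 1 Introduction

Our starting point is a construction of Lever, Laviolette and Shawe-Taylor (2010). Their prior favours classifiers that vary little between similar inputs drawn from the data distribution, and their posterior replaces this unknown quantity by a graph Laplacian quadratic form. The divergence between the two depends on how much smoother a classifier can look on the sample than it really is. They control this by treating the quadratic form as an arbitrary bounded U-statistic. The geometry, meaning the input distribution together with the similarity weights, then plays no part in the bound. In particular the bound becomes uninformative at small bandwidths, which are the ones that describe a manifold. We ask: *in which geometry is a sample most misleading about smoothness, and how misleading is it?*

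We first consider geometries in which two adjacent neighbourhoods together have mass at most $d$. For a Poisson sample the worst case is exactly $1/d$ equal clusters with no internal structure (Theorem 3). From this we derive a PAC-Bayes bound for samples of fixed size $n$ (Theorem 4). The smoothness divided by $d$ lies in $[0,\frac12]$, so it is the probability that two tosses of some coin disagree. The bound certifies it as well as $n$ tosses of that coin would, up to a remainder that vanishes whenever $nd\to\infty$. No larger exponent is possible (Theorem 5).

For $d=1$, which places no restriction on the geometry, more is true. Every empirical smoothness is dominated in convex order by the cut of a complete graph with the same mean. Seeger's bound therefore holds for it in both directions, with its usual constant (Theorem 6). The last section returns to the distribution-dependent prior. There the quadratic term in the regularization weight $\eta$ falls from $\eta^2/(nd^2)$ to $\eta^2/n$ (Theorem 7).

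Several earlier results bear on the question. The inequality of Hoeffding (1963) and the chromatic PAC-Bayes bounds of Ralaivola et al. (2010) treat a U-statistic as $n/2$ independent pairs; see Ai et al. (2026) for a recent refinement. For normalized smoothness this gives an exponent of order $nd$. Variance-sensitive inequalities (Giné et al., 2000) exploit sparsity but do not give sharp exponents. For the cut of a fixed set, García Trillos et al. (2017) proved consistency on very sparse graphs. With constant weights the functional is a sample variance, studied by Maurer and Pontil (2009) and Tolstikhin and Seldin (2013).

The closest bound we know is the lower-tail inequality of Janson (1990). Suppose that the normalized smoothness is $p$ and is observed to be $q<p$. For a Poisson sample with $nd$ large, Janson's exponent is $\frac n2(q\ln\frac qp-q+p)$. Ours agrees with it to first order as $p\to0$. It replaces $n/4$ by $n\ln2$ at $(q,p)=(0,\frac12)$, and is larger by an unbounded factor near $q=p=\frac12$.

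We also borrow three ideas. Theorem 3 rests on the reverse Sidorenko inequality of Sah et al. (2020), which extends work of Kahn (2001) and Galvin and Tetali (2004). The inclusion–exclusion in Lemma 3 is of the kind used for rook polynomials (Kaplansky & Riordan, 1946). The passage from convex order to a PAC-Bayes bound follows Maurer (2004).

## 2 Preliminaries

A *geometry* is a distribution $D$ on $\mathcal X$ together with a symmetric weight $W:\mathcal X^2\to[0,1]$. The weight does not depend on the sample, so nearest-neighbour weights are not covered. Hypotheses $h\in\mathcal H$ map $\mathcal X$ to $[-1,1]$, and all functions are assumed measurable. For a sample $\mathcal S=(X_1,\dots,X_n)$ drawn i.i.d. from $D$, with $n\ge2$, put

$$f_h(x,x'):=\tfrac14(h(x)-h(x'))^2W(x,x'),\qquad U(h):=\mathbb E f_h(X_1,X_2),$$

$$C_{\mathcal S}(h):=\sum_{i<j}f_h(X_i,X_j),\qquad \widehat V_{\mathcal S}(h):=\frac{2}{n^2}C_{\mathcal S}(h).$$

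For binary $h$, $C_{\mathcal S}(h)$ is the weight of the cut that $h$ makes in the sample graph. The functional of Lever et al. (2010) is $\frac{4n}{n-1}\widehat V_{\mathcal S}$. We write $U(Q)$ and $\widehat V_{\mathcal S}(Q)$ for averages over $h\sim Q$.

**Definition 1.** *For $d>0$, a geometry is $d$-local if*

$$\mathbb E_{X\sim D}\max\{W(x,X),W(x',X)\}\le d\quad\text{whenever } W(x,x')>0.$$

Every geometry is $1$-local, and $\sup_x\mathbb EW(x,X)\le d/2$ implies $d$-locality. For example, if $D$ has density at most $L$ on $\mathbb R^k$, the weight $e^{-\|x-x'\|^2/\sigma^2}$ is $d$-local with $d=2L(\pi\sigma^2)^{k/2}$. Using $d<1$ requires some such knowledge of $D$. When $1/d$ is an integer, a *cluster geometry* partitions $\mathcal X$ into $1/d$ cells of mass $d$, with $W=1$ within cells and $W=0$ between them. It is $d$-local.

Let $\mathrm{KL}$ denote relative entropy, and $\mathrm{kl}(q,p)$ its value for Bernoulli distributions with means $q$ and $p$. For $q,p\in[0,\frac12]$ define

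$$a(p):=\frac{1-\sqrt{1-2p}}2,\qquad \mathrm{kl}_{\rm cut}(q,p):=\mathrm{kl}(a(q),a(p)).$$

Thus $2a(p)(1-a(p))=p$. For $q\ge0$ the one-sided version is $\mathrm{kl}^-_{\rm cut}(q,p):=\mathrm{kl}_{\rm cut}(\min\{q,p\},p)$. Both functions are jointly convex (Lemma 4). We also use

$$\xi(n):=\sum_{j=0}^n\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}=O(\sqrt n).$$

We need two known results. The first is the change of measure behind PAC-Bayes bounds.

**Theorem 1.** *(See Germain et al., 2009.) Let $Y(h,\mathcal S)\ge0$, and let the prior $P$ be independent of $\mathcal S$. With probability at least $1-\delta$, for all $Q$,*

$$\mathbb E_{h\sim Q}Y(h,\mathcal S)\le \mathrm{KL}(Q\|P)+\ln\frac{\mathbb E_{h\sim P}\mathbb E_{\mathcal S}e^{Y(h,\mathcal S)}}{\delta}.$$

For the second, fix $t\ge0$ and $\epsilon\in(0,1)$, and write $e(G)$ for the number of edges of a graph $G$. Keep each vertex independently with probability $\epsilon$, let $G'$ be the induced subgraph, and put $Z(G):=\mathbb E\exp(-t\,e(G'))$.

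**Theorem 2.** *(Sah et al., 2020, for a weighted two-vertex target.) If $G$ is triangle-free, with degrees $d_u$, then*

$$\ln Z(G)\le\sum_{uv\in E(G)}\frac{\ln Z(K_{d_u,d_v})}{d_ud_v},$$

*where $K_{i,j}$ is the complete bipartite graph.*

Isolated vertices affect neither side.

### 2.1 The Cut Graph

We represent the smoothness of a real-valued hypothesis by a random bipartite graph. Given the sample, draw independent signs $\sigma_i\in\{\pm1\}$ with means $h(X_i)$, and put $z_i=(X_i,\sigma_i)$. Join each pair $i,j$ independently with probability

$$g(z_i,z_j):=\mathbf 1\{\sigma_i\ne\sigma_j\}\,\frac{2f_h(X_i,X_j)}{1-h(X_i)h(X_j)},\qquad \tfrac00:=0.$$

This is at most $W(X_i,X_j)$, because $(u-v)^2\le2(1-uv)$ on $[-1,1]^2$. We call the result the *cut graph* $G$, and put $\bar g(z):=\mathbb Eg(z,z_1)$.

**Lemma 1.** *The cut graph is bipartite and $\mathbb E[e(G)\mid\mathcal S]=C_{\mathcal S}(h)$. In a $d$-local geometry, $\bar g(z)+\bar g(z')\le d$ whenever $g(z,z')>0$, and $U(h)\le d/2$.*

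*Proof.* Edges join opposite signs, and $\mathbb P(\sigma_i\ne\sigma_j\mid\mathcal S)=(1-h(X_i)h(X_j))/2$. This gives the first sentence.

Suppose that $g(z,z')>0$, where $z=(x,\sigma)$ and $z'=(x',\sigma')$. Then $W(x,x')>0$ and $\sigma\ne\sigma'$. At most one of $g(z,z_1)$ and $g(z',z_1)$ is nonzero, so their sum is at most $\max\{W(x,X_1),W(x',X_1)\}$. Taking expectations gives $\bar g(z)+\bar g(z')\le d$. Finally,

$$2U(h)^2\le2\mathbb E\bar g(z_1)^2=\mathbb E\big[g(z_1,z_2)(\bar g(z_1)+\bar g(z_2))\big]\le d\,U(h).\qquad\square$$

## 3 Smoothness in Local Geometries

### 3.1 Clusters Are the Worst Case

To bound true smoothness by a multiple of empirical smoothness using Theorem 1, one needs the exponential moment of their weighted difference. For a Poisson sample we can maximize this moment exactly. Let $N_\alpha,N'_\beta$ be independent Poisson variables with means $\alpha,\beta\ge0$, and put

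$$\psi_t(\alpha,\beta):=\ln\mathbb Ee^{-tN_\alpha N'_\beta}=\ln\mathbb E\exp\big(-\beta(1-e^{-tN_\alpha})\big).\tag{1}$$

**Theorem 3.** *Let the size of $\mathcal S$ be Poisson with mean $\nu>0$, so that $\mathbb EC_{\mathcal S}(h)=\nu^2U(h)/2$. For every $d$-local geometry, every $h$, and all $t\ge0$ and $c\in\mathbb R$,*

$$\ln\mathbb E\exp\Big(c\,\frac{\nu^2U(h)}2-t\,C_{\mathcal S}(h)\Big)\le\frac1d\max_{\alpha+\beta=\nu d}\{c\alpha\beta+\psi_t(\alpha,\beta)\}.$$

*If $1/d$ is an integer, equality holds for a binary classifier in a cluster geometry.*

*Proof.* Let $\Phi(\lambda):=\max_{\alpha+\beta=\lambda}\{c\alpha\beta+\psi_t(\alpha,\beta)\}$. This is continuous, and the choice $\alpha=0$ shows that it is nonnegative. By (1) and symmetry, $\psi_t$ is convex in each argument and vanishes when either is zero. Hence $\psi_t(r\alpha,r\beta)\le r^2\psi_t(\alpha,\beta)$ for $r\in[0,1]$. Since $r^2\Phi\le r\Phi$, we obtain

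$$c\alpha\beta+\psi_t(\alpha,\beta)\le\frac{\alpha+\beta}{\lambda}\Phi(\lambda)\qquad\text{whenever }\alpha+\beta\le\lambda.\tag{2}$$

Let $G_N$ be the cut graph on $N>\nu$ i.i.d. points, and take $\epsilon=\nu/N$ in the definition of $Z$. Fix $\tau>0$ and put $\lambda=\nu(d+\tau)$. With probability tending to one as $N\to\infty$,

$$\epsilon(d_u+d_v)\le\lambda\ \text{ for every edge }uv,\qquad |\epsilon^2e(G_N)-\nu^2U(h)/2|\le\tau.\tag{3}$$

For the first assertion, condition on $z_u,z_v$ and on $uv$ being an edge. By Lemma 1, $d_u+d_v-2$ is then a sum of $N-2$ independent indicators, each with mean at most $d$. Hoeffding's inequality and a union bound apply. The second assertion follows from Chebyshev's inequality, since $\operatorname{Var}e(G_N)=O(N^3)$.

If $B\sim\mathrm{Bin}(j,\epsilon)$ and $y\in[0,1]$, then $\mathbb Ey^B\le e^{-\epsilon j(1-y)}=\mathbb Ey^{N_{\epsilon j}}$. Applying this to each side of $K_{i,j}$ in turn gives $\ln Z(K_{i,j})\le\psi_t(\epsilon i,\epsilon j)$. On the event (3), Theorem 2 and (2) therefore give

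$$\begin{aligned}c\,\epsilon^2e(G_N)+\ln Z(G_N)&\le\sum_{uv}\frac{c\,\epsilon^2d_ud_v+\psi_t(\epsilon d_u,\epsilon d_v)}{d_ud_v}\\&\le\frac{\epsilon\,\Phi(\lambda)}\lambda\sum_{uv}\Big(\frac1{d_u}+\frac1{d_v}\Big)\le\frac{\Phi(\lambda)}{d+\tau},\end{aligned}$$

because the last sum counts the non-isolated vertices. As $Z\le1$ always,

$$\limsup_{N\to\infty}\mathbb EZ(G_N)\le\exp\Big(-c\,\frac{\nu^2U(h)}2+|c|\tau+\frac{\Phi(\lambda)}{d+\tau}\Big).$$

The retained subgraph of $G_N$ is the cut graph of a sample of size $\mathrm{Bin}(N,\nu/N)$. By Lemma 1 and Jensen's inequality, $\mathbb EZ(G_N)$ is at least the mean of $e^{-tC}$ for that sample. This mean tends to its value for a Poisson sample. Letting $\tau\to0$ proves the inequality.

For equality, let a binary $h$ split every cell in the maximizing proportion $\alpha:\beta$. Then $C_{\mathcal S}(h)$ is a sum of $1/d$ independent copies of $N_\alpha N'_\beta$. $\square$

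### 3.2 A PAC-Bayes Bound at Every Bandwidth

A Poisson sample can have a small cut merely by having few points. To obtain the right exponent for exactly $n$ points we must remove this effect, which we do by raising the Poisson mean. Put

$$\omega:=\frac1d\ln\big(2+2\sqrt{nd}\big).$$

**Lemma 2.** *In a $d$-local geometry let $p=U(h)/d$. For $0\le q<p$,*

$$\mathbb P_{\mathcal S}\big(\widehat V_{\mathcal S}(h)\le dq\big)\le e\sqrt n\,\exp\big(\omega-n\,\mathrm{kl}_{\rm cut}(q,p)\big).$$

*Proof.* We may assume $0<q<p<\frac12$. The remaining cases follow by continuity, on increasing $q$ or $d$ slightly. Write $a=a(p)$, $b=1-a$, $\hat a=a(q)$ and $\hat b=1-\hat a$. Define

$$\theta:=\frac1{\hat b-\hat a}\ln\frac{a\hat b}{\hat ab}>0,\qquad\rho:=\frac{\hat a}ae^{\theta\hat b}=\frac{\hat b}be^{\theta\hat a}.$$

We use the function $\Gamma$ of Lemma 5. The point $(x,y)=(\theta\hat a,\theta\hat b)$ satisfies $x<y$, $xe^y=\theta\rho a$ and $ye^x=\theta\rho b$. By Lemma 5(i), $x<1$, so that $\rho\le2e$. The same part of the lemma gives

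$$\frac1\theta\Gamma(\theta\rho a,\theta\rho b)=\frac{\theta q}2+\mathrm{kl}_{\rm cut}(q,p)+\rho-1-\ln\rho.\tag{4}$$

Take $\nu=\rho n$ and $t=\theta/(nd)$. By Lemma 5(ii), on the segment $\alpha+\beta=\nu d$ the quantity $\Gamma(t\alpha,t\beta)/t$ is a convex function of $\alpha\beta$. Let $c$ be its slope at $(\alpha_0,\beta_0)=\nu d\,(a,b)$. On this segment $\min\{\alpha,\beta\}\le e\,nd$, so Lemma 5(iii) gives

$$c\alpha\beta+\psi_t(\alpha,\beta)\le c\alpha_0\beta_0-\frac1t\Gamma(\theta\rho a,\theta\rho b)+d\omega.$$

Now $\alpha_0\beta_0/d=\nu^2U(h)/2$, so the terms in $c$ cancel in Theorem 3. By (4), a Poisson sample $\mathcal S'$ of mean size $\nu$ satisfies

$$\ln\mathbb Ee^{-tC_{\mathcal S'}(h)}\le\omega-n\Big(\frac{\theta q}2+\mathrm{kl}_{\rm cut}(q,p)+\rho-1-\ln\rho\Big).$$

Since $n!\le e\sqrt n(n/e)^n$, the sample $\mathcal S'$ has exactly $n$ points with probability at least $e^{-n(\rho-1-\ln\rho)}/(e\sqrt n)$. Also, $\widehat V_{\mathcal S}(h)\le dq$ means $tC_{\mathcal S}(h)\le n\theta q/2$. Hence

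$$\mathbb Ee^{-tC_{\mathcal S'}(h)}\ge\frac{e^{-n(\rho-1-\ln\rho)}}{e\sqrt n}\,e^{-n\theta q/2}\,\mathbb P_{\mathcal S}\big(\widehat V_{\mathcal S}(h)\le dq\big).$$

Comparing the last two displays proves the lemma. $\square$

**Theorem 4.** *For any $d$-local geometry, any prior $P$, which may depend on $D$, and any $\delta\in(0,1]$, with probability at least $1-\delta$, for all $Q$,*

$$\mathrm{kl}^-_{\rm cut}\Big(\frac{\widehat V_{\mathcal S}(Q)}d,\frac{U(Q)}d\Big)\le\frac1n\Big(\mathrm{KL}(Q\|P)+\ln\frac{3n^{3/2}}\delta\Big)+\frac{\ln(2+2\sqrt{nd})}{nd}.$$

*Proof.* Fix $h$ and let $Y=n\,\mathrm{kl}^-_{\rm cut}(\widehat V_{\mathcal S}(h)/d,U(h)/d)$, which lies in $[0,n\ln2]$. If $U(h)=0$ then $Y=0$. For $p>0$ the function $\mathrm{kl}_{\rm cut}(\cdot,p)$ is continuous and strictly decreasing on $[0,p]$. Lemma 2 therefore gives $\mathbb P(Y\ge y)\le e\sqrt n\,e^{\omega-y}$ for $y>0$, and

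$$\mathbb Ee^Y=1+\int_0^{n\ln2}e^y\,\mathbb P(Y\ge y)\,\mathrm dy\le3n^{3/2}e^\omega.$$

Apply Theorem 1, and then Jensen's inequality using Lemma 4. $\square$

On the right-hand side the bandwidth enters only the last term, which does not involve the divergence. That term tends to zero whenever $nd\to\infty$, however slowly. The expected degrees are at most $nd$, so the sample graph may be far from connected.

### 3.3 Optimality

**Theorem 5.** *Fix $p\in(0,\frac12]$, $q\in[0,\frac12]$ and $\tau>0$. Let $d=d_n$ be such that $1/d$ is an integer and $nd\to\infty$. There are cluster geometries and finite classes of binary classifiers with*

$$U(h)/d=p\ \text{ for all }h\in\mathcal H,\qquad \ln|\mathcal H|\le n(\mathrm{kl}_{\rm cut}(q,p)+\tau),$$

*such that, with probability tending to one, some $h\in\mathcal H$ has $|\widehat V_{\mathcal S}(h)/d-q|\le\tau$.*

*Proof.* Let $M=\lfloor e^{n(\mathrm{kl}_{\rm cut}(q,p)+\tau)}\rfloor$. An input consists of a uniform cell index and $M$ signs, all independent, each sign being negative with probability $a(p)$. The $M$ classifiers read off these signs, so each has $U(h)=dp$.

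Put $j=\lfloor na(q)\rfloor$. Independently of the others, each classifier is negative on exactly $j$ sample points with probability at least $e^{-n\,\mathrm{kl}(j/n,a(p))}/(n+1)$. So some classifier does this with probability tending to one. Let $h$ be the first.

Given all the signs, $C_{\mathcal S}(h)$ is a sum of $j(n-j)$ indicators that two points share a cell. These are pairwise independent with mean $d$. Thus $\widehat V_{\mathcal S}(h)/d$ has conditional mean $2j(n-j)/n^2\to q$ and conditional variance at most $1/(n^2d)\to0$. $\square$

Take $P$ uniform and $Q$ concentrated on this $h$. It follows that no continuous function exceeding $\mathrm{kl}_{\rm cut}$ at even one point can stand on the left of Theorem 4, whatever vanishing remainder is allowed on the right. In this example the uniform prior is itself the distribution-dependent prior proportional to $e^{-\eta U(h)/d}$.

Two other features of Lemma 2 are also necessary.

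First, the prefactor must be exponential in $1/d$ when $nd\ge1$. Let a binary $h$ halve every cell, and let $L$ be the number of occupied cells. Then

$$\mathbb P(\widehat V_{\mathcal S}(h)=0)=2^{-n}\,\mathbb E2^L\ge 2^{(1-e^{-nd})/d}\,e^{-n\,\mathrm{kl}_{\rm cut}(0,1/2)}.$$

So $\omega$ is optimal up to its logarithm.

Second, the bound must be one-sided. Placing $\lceil n\sqrt d\rceil$ points in each half of one cell forces $\widehat V_{\mathcal S}(h)/d\ge2$. This has probability $e^{-o(n)}$ when $d\to0$ and $nd\ge1$.

## 4 Smoothness in Unrestricted Geometries

For $d=1$ the cluster geometry is $W\equiv1$. We now show that it is the worst case for every convex test function and every fixed $n$. The proof does not use Theorem 2.

**Lemma 3.** *In any geometry, and for any $h$, let $B\sim\mathrm{Bin}(n,a(U(h)))$. There is a randomized statistic $J$, constructed without knowledge of $D$, that has the law of $\min\{B,n-B\}$ and satisfies*

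$$\mathbb E[J(n-J)\mid\mathcal S]=C_{\mathcal S}(h).$$

*Proof.* For $a\in[0,1]$ put $z=a(1-a)$. Waring's formula states that, for $r\ge1$,

$$a^r+(1-a)^r=L_r(z):=\sum_{0\le i\le r/2}(-1)^i\frac{r\,(r-i-1)!}{i!\,(r-2i)!}z^i.$$

Set $L_0:=1$. For $B\sim\mathrm{Bin}(n,a)$ and $0\le j\le n/2$, the probability that $\min\{B,n-B\}=j$ is $\pi_j(z):=\binom njz^jL_{n-2j}(z)$. These polynomials have degree at most $n/2$ and satisfy

$$\sum_j\pi_j(z)=1,\qquad\sum_jj(n-j)\pi_j(z)=n(n-1)z.\tag{5}$$

Orient each edge of the cut graph $G$ from its positive to its negative end, and call it an arc. Let $v_1,\dots,v_n$ be a uniformly random ordering of the vertices. Define a linear functional on polynomials of degree at most $n/2$ by

$$\Lambda_G(z^i):=\mathbb P\big((v_1,v_2),\dots,(v_{2i-1},v_{2i})\text{ are arcs}\mid G\big)=\frac{i!\,(n-2i)!}{n!}M_i(G),$$

where $M_i(G)$ counts matchings with $i$ edges. Put $w_j:=\Lambda_G(\pi_j)$. By (5),

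$$\sum_jw_j=1,\qquad\sum_jj(n-j)w_j=e(G).$$

Disjoint ordered pairs are arcs independently, each with probability $U(h)/2$. Hence $\mathbb E\Lambda_G(z^i)=(U(h)/2)^i$, and so $\mathbb Ew_j=\pi_j(U(h)/2)$.

It remains to prove that $w_j\ge0$. Let $G'$ be the graph left after deleting $v_1,\dots,v_{2j}$, and let $r=n-2j$ be its number of vertices. Conditioning on the deleted vertices gives

$$w_j=\binom nj\,\mathbb E\Big[\mathbf 1\{(v_1,v_2),\dots,(v_{2j-1},v_{2j})\text{ are arcs}\}\,\Lambda_{G'}(L_r)\;\Big|\;G\Big].$$

The case $r=0$ is immediate. For $r\ge1$,

$$\Lambda_{G'}(L_r)=\sum_{0\le i\le r/2}(-1)^i\frac{(r-i-1)!}{(r-1)!}M_i(G').\tag{6}$$

Choose a uniformly random cyclic permutation of the $r$ vertices, and say that it uses an arc $(u,v)$ if it maps $u$ to $v$. No vertex is both a head and a tail, so the arcs used always form a matching. A given matching with $i$ arcs is used with probability $(r-i-1)!/(r-1)!$. By inclusion–exclusion, (6) is the probability that no arc is used, and is therefore nonnegative.

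We may thus draw $J=j$ with probability $w_j$. Its law is $\pi_j(U(h)/2)$, and the conditional mean follows from Lemma 1. $\square$

**Theorem 6.** *In any geometry, for any $h$ and any convex $\varphi:[0,n^2/4]\to\mathbb R$,*

$$\mathbb E\varphi(C_{\mathcal S}(h))\le\mathbb E\varphi(B(n-B)),\qquad B\sim\mathrm{Bin}(n,a(U(h))),$$

*with equality when $W\equiv1$ and $h$ is binary. Moreover, for any prior $P$, with probability at least $1-\delta$, for all $Q$,*

$$\mathrm{kl}_{\rm cut}\big(\widehat V_{\mathcal S}(Q),U(Q)\big)\le\frac1n\Big(\mathrm{KL}(Q\|P)+\ln\frac{\xi(n)}\delta\Big).$$

*Proof.* The first inequality follows from Lemma 3 and Jensen's inequality. If $W\equiv1$ and $h$ is binary, $C_{\mathcal S}(h)$ is the product of the two class counts, which gives equality.

Suppose that $a=a(U(h))>0$, and take $\varphi(u)=\exp(n\,\mathrm{kl}_{\rm cut}(2u/n^2,U(h)))$. This is convex by Lemma 4. Since $a\le\frac12$,

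$$\mathbb Ee^{n\,\mathrm{kl}_{\rm cut}(\widehat V_{\mathcal S}(h),U(h))}\le\mathbb Ee^{n\,\mathrm{kl}(\min\{B,n-B\}/n,\,a)}\le\mathbb Ee^{n\,\mathrm{kl}(B/n,\,a)}=\xi(n).$$

If $U(h)=0$ the left side equals $1$. Theorem 1 and joint convexity complete the proof. $\square$

The law of $J$ depends on the geometry and on $h$ only through $U(h)$. Any test or confidence interval based on $\min\{B,n-B\}$ therefore applies to smoothness with exactly the same error probabilities.

The theorem is special to two classes. Take $n=3$ and count pairs placed in different classes out of three. Let $W(x,x')=\mathbf 1\{x,x'\in T\}$, where each class has mass $\sqrt{p/6}$ in $T$. The mean is $p$, and all three pairs are cut with probability $6(p/6)^{3/2}$. If instead $W\equiv1$ and the classes have masses $x,y,z$, that probability is $6xyz\le2(xy+yz+zx)^2=p^2/2$. This is smaller for small $p$.

## 5 Prediction with a Manifold Prior

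Suppose now that the first $m\le n$ points carry labels, with the labelled pairs i.i.d. Let $\mathrm{risk}(h)$ and $\widehat{\mathrm{risk}}_{\mathcal S}(h)$ be the true and empirical error rates of $\mathrm{sgn}\,h$. For a reference probability measure $\mu$ and $\gamma,\eta\ge0$, consider the posterior and prior of Lever et al. (2010), with the smoothness normalized:

$$\frac{\mathrm dQ}{\mathrm d\mu}\propto e^{-\gamma\,\widehat{\mathrm{risk}}_{\mathcal S}(h)-\eta\widehat V_{\mathcal S}(h)/d},\qquad\frac{\mathrm dP}{\mathrm d\mu}\propto e^{-\gamma\,\mathrm{risk}(h)-\eta U(h)/d}.$$

We follow their method of using the PAC-Bayes bounds to control the divergence that appears in them.

**Theorem 7.** *In a $d$-local geometry put*

$$\ell_1:=\ln\frac{3\xi(m)}\delta,\qquad\ell_2:=\omega+\ln\frac{9n^{3/2}}\delta,\qquad\zeta:=\frac{\ln(3/\delta)}{d\lfloor n/2\rfloor},$$

$$A_1:=\frac\gamma{\sqrt{2m}}+\frac\eta{\sqrt n},\qquad A_2:=\gamma\sqrt{\frac{2\ell_1}m}+\eta\Big(\sqrt{\frac{\ell_2}n}+\sqrt\zeta+\zeta\Big).$$

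*With probability at least $1-\delta$, we have $\mathrm{KL}(Q\|P)\le A_1^2+2A_2$ and*

$$\mathrm{kl}\big(\widehat{\mathrm{risk}}_{\mathcal S}(Q),\mathrm{risk}(Q)\big)\le\frac{A_1^2+2A_2+\ell_1}m,$$

$$\mathrm{kl}^-_{\rm cut}\Big(\frac{\widehat V_{\mathcal S}(Q)}d,\frac{U(Q)}d\Big)\le\frac{A_1^2+2A_2+\ell_2}n.$$

*Proof.* Let $K=\mathrm{KL}(Q\|P)$, which is finite because both exponents are bounded. Lemma 1 of Lever et al. (2010), an application of Jensen's inequality to the normalizing constants, gives

$$K\le(\mathbb E_{h\sim Q}-\mathbb E_{h\sim P})\Big[\gamma\big(\mathrm{risk}(h)-\widehat{\mathrm{risk}}_{\mathcal S}(h)\big)+\frac\eta d\big(U(h)-\widehat V_{\mathcal S}(h)\big)\Big].\tag{7}$$

We use three events, each of probability at least $1-\delta/3$.

The first is Seeger's bound (Seeger, 2002; Maurer, 2004). It states that $m\,\mathrm{kl}(\widehat{\mathrm{risk}}_{\mathcal S}(Q'),\mathrm{risk}(Q'))\le\mathrm{KL}(Q'\|P)+\ell_1$ for all $Q'$. By Pinsker's inequality, the risk terms of (7) then contribute at most $\gamma(\sqrt{K+\ell_1}+\sqrt{\ell_1})/\sqrt{2m}$.

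The second is Theorem 4. With Lemma 4 it gives $(U(Q)-\widehat V_{\mathcal S}(Q))/d\le\sqrt{(K+\ell_2)/n}$.

The third is Bernstein's inequality for U-statistics (Hoeffding, 1963). A U-statistic with kernel in $[0,1]$ and mean $u$ exceeds $u+\sqrt{2uy/k}+2y/(3k)$ with probability at most $e^{-y}$, where $k=\lfloor n/2\rfloor$. The kernel $\mathbb E_{h\sim P}f_h$ has mean at most $d/2$, and its U-statistic is at least $\widehat V_{\mathcal S}(P)$. So $(\widehat V_{\mathcal S}(P)-U(P))/d\le\sqrt\zeta+\zeta$.

Together these give $K\le A_1\sqrt K+A_2\le(A_1^2+K)/2+A_2$, which is the bound on $K$. Substituting it into the first two events gives the other claims. $\square$

In this normalization, the divergence bound in Theorem 5 of Lever et al. (2010) is at least of order $\eta^2/(nd^2)$. Here the quadratic term is $\eta^2/n$ at every bandwidth. Locality enters only through terms linear in $\eta$, whose coefficients vanish as $nd\to\infty$. The optimality in Section 3.3 concerns the smoothness bound; we do not claim it for Theorem 7.

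## A Technical Lemmas

**Lemma 4.** *The functions $\mathrm{kl}_{\rm cut}$ and $\mathrm{kl}^-_{\rm cut}$ are jointly convex and lower semicontinuous. Also $\mathrm{kl}_{\rm cut}(q,p)\ge(q-p)^2$.*

*Proof.* Use the affine coordinates $x=1-2q=s^2$ and $y=1-2p=t^2$, at first with $s,t\in(0,1)$. Then

$$F(x,y):=\mathrm{kl}_{\rm cut}(q,p)=\int_t^s\frac{s-w}{1-w^2}\,\mathrm dw,\qquad(q-p)^2=\int_t^s(s-w)\,w(s+w)\,\mathrm dw.$$

Since $w(s+w)(1-w^2)\le2w(1-w^2)<1$, the quadratic lower bound follows.

Differentiation gives

$$F_{xx}=\frac{R(s)}{4s^3},\qquad F_{yy}=\frac{T(s)}{4t^3(1-t^2)^2},\qquad F_{xy}=-\frac1{4st(1-t^2)},$$

where

$$R(s)=\frac s{1-s^2}-\operatorname{artanh}s+\operatorname{artanh}t,\qquad T(s)=s(1-3t^2)+2t^3.$$

The affine function $T$ is positive, since $T(0)=2t^3$ and $T(1)=(1-t)^2(1+2t)$. The Hessian is therefore positive semidefinite if $R(s)-st/T(s)\ge0$. This expression vanishes at $s=t$, and its derivative in $s$ is $2s^2/(1-s^2)^2-2t^4/T(s)^2$. The derivative has the sign of

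$$sT(s)-t^2(1-s^2)=(s-t)\big(s(1-2t^2)+t\big).$$

The last factor is affine in $s$ and positive at $s=0$ and $s=1$. So $s=t$ is the minimum, and $F$ is convex in the interior.

As a map into $[0,\infty]$, $\mathrm{kl}_{\rm cut}$ is continuous except at $(0,0)$. Its value there is zero, which is its limit along the diagonal. This gives lower semicontinuity. Convexity and the quadratic bound extend to the boundary by contracting towards $(\frac14,\frac14)$ and taking limits.

Finally, $\mathrm{kl}^-_{\rm cut}$ is continuous. It is convex because it is the partial minimum of $\mathrm{kl}_{\rm cut}(q',p)$ over $0\le q'\le\min\{q,\frac12\}$. $\square$

The next lemma concerns the large-deviation approximation to $-\psi_t$. Let $I(x,\alpha):=x\ln(x/\alpha)-x+\alpha$, with $I(0,\alpha)=\alpha$ and $I(x,0)=\infty$ for $x>0$.

**Lemma 5.** *Let $\Gamma(\alpha,\beta):=\min_{x,y\ge0}\{xy+I(x,\alpha)+I(y,\beta)\}$.*

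*(i) If $0<\alpha<\beta$, the equations $xe^y=\alpha$, $ye^x=\beta$ have exactly one solution with $x<y$. It is the minimizer, and it satisfies $xy<1$.*

*(ii) For fixed $\alpha+\beta>0$, $\Gamma$ is a convex function of $\alpha\beta$.*

*(iii) For $t>0$,*
$$\psi_t(\alpha,\beta)\le-\frac1t\Gamma(t\alpha,t\beta)+\ln\big(2+\sqrt{\min\{\alpha,\beta\}}\big).$$

*Proof.* (i) A minimizer exists and is interior, so it satisfies the two equations. Swapping $x$ and $y$ changes the objective by $(y-x)\ln(\beta/\alpha)$, and $x=y$ would force $\alpha=\beta$. Hence $x<y$.

For any solution with $x<y$, put $w=y-x$ and $r=e^w$. The condition $\alpha<\beta$ reads $xr<y$, that is, $x<x_*:=w/(r-1)$. Put $y_*:=x_*+w=rx_*$. Then

$$xy<x_*y_*=\Big(\frac{w/2}{\sinh(w/2)}\Big)^2<1,\qquad x_*+y_*=w\coth(w/2)>2.\tag{8}$$

These solutions correspond to the fixed points of $x\mapsto\alpha\exp(-\beta e^{-x})$ in the interval $\{x>0:x<\beta e^{-x}\}$. At each of them the map has derivative $xy<1$, so it crosses the diagonal from above. There can be only one such crossing in the interval.

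(ii) The formula $\Gamma(\alpha,\beta)=\min_y\{\alpha(1-e^{-y})+I(y,\beta)\}$ shows that $\Gamma$ is continuous for $\alpha\ge0$, $\beta>0$. By symmetry it therefore suffices to treat $0<\alpha<\beta$. There the minimizer depends smoothly on $(\alpha,\beta)$, because the equations have Jacobian $e^{x+y}(1-xy)>0$.

Move with $\dot\alpha=1$ and $\dot\beta=-1$, so that $\alpha\beta$ increases at rate $\beta-\alpha$. Then

$$\dot x=\frac{e^{-y}+xe^{-x}}{1-xy},\qquad\dot y=-\frac{e^{-x}+ye^{-y}}{1-xy},\qquad\dot\Gamma=e^{-x}-e^{-y}.$$

We must show that $\dot\Gamma/(\beta-\alpha)$ increases, or equivalently that $2\dot\Gamma+(\beta-\alpha)\ddot\Gamma\ge0$. Multiplying this quantity by $e^y(1-xy)$ gives

$$H:=2(r-1)(1-xy)-(y-xr)\Big(2+xr+\frac yr\Big).$$

Hold $w$ fixed and substitute $y=x+w$. Then $H$ is a quadratic in $x$ with leading coefficient $(r-1)^3/r>0$. By (8),

$$H(x_*)=2(r-1)(1-x_*y_*)>0,\qquad H'(x_*)=(r-1)(2-x_*-y_*)<0.$$

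Hence $H>0$ for all $x<x_*$.

(iii) By symmetry assume $\alpha\le\beta$. The case $\alpha=0$ is trivial. The function

$$\chi(u):=\beta(1-e^{-tu})=\min_y\{tuy+I(y,\beta)\}$$

is increasing. Since $I$ is homogeneous of degree one, $\chi(u)+I(u,\alpha)\ge\Gamma(t\alpha,t\beta)/t$ for all $u\ge0$. With $\bar N=\min\{N_\alpha,\alpha\}$, equation (1) gives

$$e^{\psi_t(\alpha,\beta)}\le\mathbb Ee^{-\chi(\bar N)}\le e^{-\Gamma(t\alpha,t\beta)/t}\,\mathbb Ee^{I(\bar N,\alpha)}.$$

Now $\mathbb P(N_\alpha=i)e^{I(i,\alpha)}=i^ie^{-i}/i!$. This equals $1$ for $i=0$ and is at most $(2\pi i)^{-1/2}$ otherwise. The event $N_\alpha\ge\alpha$ contributes at most $1$. Therefore

$$\mathbb Ee^{I(\bar N,\alpha)}\le2+\sum_{1\le i<\alpha}(2\pi i)^{-1/2}\le2+\sqrt\alpha.\qquad\square$$
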